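\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{assum}[prop]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{exam}[prop]{Example}

\newcommand{\alg}{\mathcal{A}}
\newcommand{\modu}{\mathcal{M}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Gaussian concentration and continuous selection in\\ reproducing kernel Hilbert $C^*$-modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

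\begin{document}
\maketitle

\begin{abstract}
A reproducing kernel Hilbert $C^*$-module (RKHM) over $C(\Omega)$ describes kernel methods whose outputs depend continuously on a parameter $t\in\Omega$.
A problem that a Gaussian random function solves at every $t$ may have no continuous solution.
In this paper, we determine the exact cost of continuity.
If $\Omega$ has covering dimension at most $D$, then some element of the RKHM avoids a given closed family of sets, provided that each set has a neighborhood of smaller Gaussian measure than the corresponding neighborhood of a linear subspace of codimension $D$.
No convexity, connectivity, or smoothness is assumed, and the threshold is optimal for every $\Omega$ of dimension $D$.
We deduce that $O(\epsilon^{-2}\log n+D)$ axes preserve the function-valued distances between $n$ samples, which is optimal, and that kernel mean embeddings are approximated at the Monte Carlo rate by continuously moving points.
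The theorem also contains Gromov's Gaussian waist theorem and extends it, with the sharp constant, to maps into arbitrary compact polyhedra.
\end{abstract}

\section{Introduction}
Many guarantees for kernel methods are obtained by showing that a random function has a desired property.
The geometry behind such arguments is that of the reproducing kernel Hilbert space (RKHS).
By the Gaussian isoperimetric inequality~\citep{sudakov74,borell75}, a Gaussian process is likely to lie within a bounded RKHS distance of any set of probability $1/2$, whatever the dimension of the data.

For functional data, \citet{hashimoto21} proposed to replace the RKHS by a reproducing kernel Hilbert $C^*$-module (RKHM), in which inner products and weights are functions of a variable $t\in\Omega$.
Their main motivation is to obtain outputs that depend continuously on $t$, which a separate RKHS analysis at each $t$ does not provide.
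Their theory is developed over von Neumann algebras such as $L^\infty(\Omega)$, whose elements are only measurable.
Continuity is the requirement that the coefficients lie in $C(\Omega)$, and it couples the problems at different $t$ through the topology of $\Omega$.
It is then natural to ask how much of an RKHS guarantee survives.

In this paper, we answer this question for guarantees based on Gaussian randomness.
Let $k$ be a $C(\Omega)$-valued kernel on $\X$, let $\gamma_t$ be the law of the Gaussian process with covariance $k(\cdot,\cdot)(t)$, and let $\K_t$ be the unit ball of the corresponding RKHS.
Let $\B\subseteq\Omega\times C(\X)$ be a closed set, whose fiber $\B_t$ is the set of outputs that are unacceptable at $t$.
Suppose that $\dim\Omega\le D$ and that for each $t$ there is a radius $\rho>0$ with
\begin{equation}
\gamma_t(\B_t+\rho\K_t)<\Prob(\chi_D\le\rho),\label{eq:intro}
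\end{equation}
where $\chi_D$ is the length of a standard Gaussian vector in $\R^D$.
Under an equicontinuity assumption on the processes, we show that a single element of the RKHM is acceptable at every $t$ (Theorem~\ref{thm:rkhm}).
The right-hand side of \eqref{eq:intro} is the best possible for every $\Omega$ of dimension $D$.
In particular, for an objective that is $1$-Lipschitz in the RKHS norm, a continuous solution comes within $\sqrt D$ of the expected value of the random one.

The theorem has two kinds of consequences.
First, the cost of continuity for randomized kernel methods is additive.
The function-valued distances between $n$ samples are preserved up to a factor $1\pm\epsilon$ by $O(\epsilon^{-2}\log n+D)$ axes, and this order is optimal.
The kernel mean embeddings (KMEs) of a smoothly generated family of distributions are approximated by $N$ continuously moving points with error $2/\sqrt N+O(D/N)$.
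Second, the theorem is a new statement about Gaussian measure already in finite dimensions.
Combined with a fixed point theorem, it gives the Gaussian waist theorem of \citet{gromov03} for maps into $\R^D$, and the same sharp inequality for maps into any compact $D$-dimensional polyhedron.

The classical selection theorem over a $D$-dimensional space is due to \citet{michael56}.
It requires the sets of acceptable outputs to be $(D-1)$-connected and uniformly locally so, whereas a probabilistic argument gives information only about their measure.
Topological obstructions to the continuity of statistical procedures are studied by \citet{ellis13}.
\citet{krishna22} asked for the best dimension in a Johnson--Lindenstrauss lemma over a $C^*$-algebra.
The closest earlier result to our main theorem is the waist theorem, which was proved by convex partitions and a Borsuk--Ulam type theorem~\citep{gromov03,memarian11,klartag17}.
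Our proof uses the heat equation instead.
We compare the statements and credit the sources of the method in Section~\ref{sec:existing}.

Section~\ref{sec:bg} collects the background, and Section~\ref{sec:motivation} explains why the usual ways of making a random construction continuous are insufficient.
We prove the selection theorem in finite dimensions in Section~\ref{sec:finite} and for RKHMs in Section~\ref{sec:rkhm}.
Section~\ref{sec:application} treats dimension reduction and KMEs.
Section~\ref{sec:existing} derives the waist inequality, and Section~\ref{sec:concl} concludes.

\paragraph{Notations}
Throughout, $\Omega$ is a nonempty compact metric space, $D\ge1$ is an integer, and $\alg=C(\Omega)$.
All functions are real-valued.
On $\R^m$, we write $\Vert\cdot\Vert$ for the Euclidean norm, $\K$ for the closed unit ball, $\gamma$ for the standard Gaussian measure, and $Z$ for a vector with law $\gamma$.
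We put
\[
\Gamma_D(\rho)=\Prob(\chi_D\le\rho).
\]
For a subset $\B$ of a product $\Omega\times\mathcal S$, its fiber is $\B_t=\{z\mid(t,z)\in\B\}$.
For a symmetric matrix $H$, its eigenvalues are $\lambda_1(H)\le\lambda_2(H)\le\cdots$, and $H_+$ is its positive part.
The letter $C$ denotes absolute constants.

\section{Background}\label{sec:bg}
We recall RKHMs over $C(\Omega)$ in Subsection~\ref{subsec:rkhm} and covering dimension in Subsection~\ref{subsec:dim}.

\subsection{RKHM over $C(\Omega)$}\label{subsec:rkhm}
An $\alg$-valued positive definite kernel on a set $\X$ is a map $k:\X\times\X\to\alg$ such that $k_t(x,y)=k(x,y)(t)$ is a positive definite kernel for each $t$.
Let $\phi(x)=k(\cdot,x)$.
The finite sums $\sum_i\phi(x_i)c_i$ with $c_i\in\alg$ form a module $\modu_{k,0}$, with the $\alg$-valued inner product determined by $\ip{\phi(x),\phi(y)}_{\modu_k}=k(x,y)$.
The {\em RKHM} $\modu_k$ is its completion, and $\vert u\vert_{\modu_k}=\ip{u,u}_{\modu_k}^{1/2}\in\alg$.
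This is the real part of the complex module considered by \citet{hashimoto21}.

We denote the RKHS of $k_t$ by $\hil_t$ and its closed unit ball by $\K_t$.
Each $u\in\modu_k$ gives functions $u_t=u(\cdot)(t)\in\hil_t$.
A function $h$ belongs to $\K_t$ if and only if
\begin{equation}
\Big(\sum_i\alpha_ih(x_i)\Big)^2\le\sum_{i,j}\alpha_i\alpha_jk_t(x_i,x_j)\label{eq:ball}
\end{equation}
for all finite families $x_i\in\X$ and $\alpha_i\in\R$.

\begin{exam}\label{ex:free}
If $\X=\{1,\ldots,m\}$ and $k(i,j)=\delta_{i,j}1_\alg$, then $\modu_k=\alg^m=C(\Omega,\R^m)$ and $\K_t=\K$.
\end{exam}

\subsection{Covering dimension}\label{subsec:dim}
We have $\dim\Omega\le D$ if every open cover of $\Omega$ has an open refinement in which each point lies in at most $D+1$ sets.
Compact subsets of $\R^D$ and compact $D$-dimensional polyhedra are examples.
We use only the following characterization~\citep[Chapter VI]{hurewicz41}.
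In the language of $C^*$-algebras, it says that $\dim\Omega$ is the real rank of $C(\Omega)$~\citep{brown91}.

\begin{prop}[Unstable values]\label{prop:dim}
For an integer $d\ge0$, we have $\dim\Omega\le d$ if and only if the nowhere vanishing maps are dense in $C(\Omega,\R^{d+1})$.
\end{prop}

\section{Randomized methods for functional data}\label{sec:motivation}
Consider samples $x_1,\ldots,x_n\in C(\Omega,\R^d)$.
At each $t$, a Gaussian matrix with $O(\epsilon^{-2}\log n)$ rows is likely to preserve the distances between $x_1(t),\ldots,x_n(t)$~\citep{johnson84}.
Over $L^\infty(\Omega)$ nothing more is needed, since we can take at each $t$ the first successful matrix in a countable dense list.

There are two obvious ways to seek a continuous choice.
The first is to use one random matrix for all $t$.
This fails already for $n=2$ and $\Omega=[0,1]$, because $x_1(t)-x_2(t)$ can run through the whole unit sphere.
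Any guarantee of this type must depend on the regularity of the data in $t$.
The second is to choose matrices locally and glue them by a partition of unity.
An average of successful matrices need not be successful, as $Y$ and $-Y$ show.
Stacking the matrices avoids cancellation, but it multiplies the number of rows by $D+1$, and most problems have no analogue of stacking.

We show that the local choices can be made so close to each other that averaging does little harm.
The distance between them depends only on $D$, although two independent Gaussian vectors in $\R^m$ are at distance about $\sqrt{2m}$.

\section{Continuous selection in $\alg^m$}\label{sec:finite}
We prove the finite dimensional theorem in Subsection~\ref{subsec:selection}.
Its optimality and the form used in the applications are given in Subsection~\ref{subsec:optimal}.

\subsection{The selection theorem}\label{subsec:selection}
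\begin{thm}[Gaussian selection theorem]\label{thm:finite}
Let $\dim\Omega\le D$ and let $\B\subseteq\Omega\times\R^m$ be closed.
Assume that for each $t\in\Omega$ there exists $\rho>0$ such that
\[
\gamma(\B_t+\rho\K)<\Gamma_D(\rho).
\]
Then there exists a continuous map $g:\Omega\to\R^m$ such that $g(t)\notin\B_t$ for all $t\in\Omega$.
\end{thm}

We construct a potential that is negative at the origin at time $\tau=1$ and positive on $\B$ at a small time.
Starting from $g=0$, we then decrease $\tau$ and move $g$ in small steps so that the potential stays negative.
Two lemmas are needed.
The first says that a continuous choice of direction has to give up only the $D$ lowest eigenvalues of a Hessian.

\begin{lem}[Continuous descent direction]\label{lem:direction}
Let $\dim\Omega\le D<m$.
Let $H$ be a continuous map from $\Omega$ to the symmetric $m\times m$ matrices, let $p\in C(\Omega,\R^m)$, and let $\eta>0$.
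Then there exists $w\in C(\Omega,\R^m)$ such that, for all $t$,
\[
\Vert w(t)\Vert=1,\qquad\ip{p(t),w(t)}\le\eta,\qquad\ip{w(t),H(t)w(t)}\le\lambda_{D+1}(H(t))+\eta.
\]
\end{lem}
\begin{proof}
Let $Q=((\lambda_{D+1}(H)+\eta)I-H)_+$.
This matrix is continuous in $t$ and positive semi-definite, and its rank is at least $D+1$.
Every unit vector in its range satisfies the last inequality of the lemma.

We claim that the maps $y\in C(\Omega,\R^m)$ for which $Qy$ vanishes nowhere are dense.
Each point of $\Omega$ has a closed neighborhood $\mathcal N$ on which $LQR$ is invertible for some constant matrices $L\in\R^{(D+1)\times m}$ and $R\in\R^{m\times(D+1)}$.
Given $y$, extend $(LQR)^{-1}LQy$ from $\mathcal N$ to a map $f\in C(\Omega,\R^{D+1})$.
By Proposition~\ref{prop:dim}, there is a nowhere vanishing $f'$ arbitrarily close to $f$.
Then $y'=y+R(f'-f)$ is close to $y$, and $LQy'=LQRf'\neq0$ on $\mathcal N$.
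Thus the maps with $Qy\neq0$ on $\mathcal N$ form a dense set, which is also open.
Finitely many such $\mathcal N$ cover $\Omega$, so the claim follows.

Choose $y$ with $Qy\ne0$ and $\Vert y+p\Vert\le\eta$ everywhere, and let $w=Qy/\Vert Qy\Vert$.
Since $Q$ is positive semi-definite, we have
\[
\ip{p,w}=\ip{p+y,w}-\frac{\ip{y,Qy}}{\Vert Qy\Vert}\le\eta.\qedhere
\]
\end{proof}

The second lemma provides potentials for which any $D$ directions can be given up.
For a subspace $\mathcal E\subseteq\R^m$, let $\Delta_{\mathcal E}$ be the sum of the second derivatives along an orthonormal basis of $\mathcal E$.

\begin{lem}[Comparison with a tube]\label{lem:tube}
Let $m>D$, let $h:\R^m\to[0,1]$ be measurable, and let $\rho>0$.
For $z\in\R^m$ and $\tau>0$, define
\begin{equation}
V(z,\tau)=\tau^{D/2}e^{\rho^2/(2\tau)}\Big(\E\,h(z+\sqrt\tau Z)-\Gamma_D(\rho/\sqrt\tau)\Big).\label{eq:potential}
\end{equation}
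Then $\partial_\tau V\ge\frac12\Delta_{\mathcal E^\perp}V$ for every $D$-dimensional subspace $\mathcal E$.
\end{lem}
\begin{proof}
Let $v(z,\tau)=\E\,h(z+\sqrt\tau Z)$ and $a(\tau)=\Gamma_D(\rho/\sqrt\tau)$.
Let $S$ be the squared length of the projection of $Z$ onto $\mathcal E$, and let $J$ be the indicator of the event $S\le\rho^2/\tau$, so that $a=\E J$.
By differentiating the Gaussian densities of variance $\tau$ on $\R^m$ and on $\R^D$, we obtain
\[
\partial_\tau v=\tfrac12\Delta v,\qquad
\tfrac12\Delta_{\mathcal E}v=\frac1{2\tau}\E\big[h(z+\sqrt\tau Z)(S-D)\big],\qquad
a'=\frac1{2\tau}\E\big[J(S-D)\big].
\]
Since $0\le h\le1$, the product $(h(z+\sqrt\tau Z)-J)(S-\rho^2/\tau)$ is nonnegative: both factors are nonpositive if $J=1$ and nonnegative if $J=0$.
Therefore,
\[
\big(\partial_\tau-\tfrac12\Delta_{\mathcal E^\perp}\big)(v-a)
=\frac1{2\tau}\E\big[(h(z+\sqrt\tau Z)-J)(S-D)\big]
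\ge\Big(\frac{\rho^2}{2\tau^2}-\frac D{2\tau}\Big)(v-a).
\]
The logarithmic derivative of $\tau^{D/2}e^{\rho^2/(2\tau)}$ is $D/(2\tau)-\rho^2/(2\tau^2)$, which cancels the right-hand side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $m\le D$, then $0\in\B_t$ would give $\gamma(\B_t+\rho\K)\ge\Gamma_m(\rho)\ge\Gamma_D(\rho)$ for all $\rho$.
In this case we can take $g=0$.
We now assume $m>D$.

\medskip\noindent(Localization)
Fix $s\in\Omega$ and a radius $\rho$ as in the assumption.
The set $\B_s+\rho\K$ is closed.
By inner regularity, its complement contains a compact set $\mathcal C$ with $1-\gamma(\mathcal C)<\Gamma_D(\rho)$.
There exists $\rho'>\rho$ such that the compact set $\mathcal C+\rho'\K$ does not meet $\B_s$.
Since $\B$ is closed, it does not meet $\B_t$ for $t$ near $s$.
By compactness of $\Omega$, we obtain a finite continuous partition of unity $\{\psi_j\}$, compact sets $\mathcal C_j$, and radii $\rho_j<\rho_j'$ such that
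\begin{equation}
1-\gamma(\mathcal C_j)<\Gamma_D(\rho_j),\qquad(\mathcal C_j+\rho_j'\K)\cap\B_t=\emptyset\ \text{ whenever }\psi_j(t)>0.\label{eq:local}
\end{equation}
Let $V_j$ be the function \eqref{eq:potential} with $\rho=\rho_j$ and with $h$ the indicator of $\R^m\setminus\mathcal C_j$.
Define
\[
W_t(z,\tau)=\sum_j\psi_j(t)V_j(z,\tau).
\]

\medskip\noindent(Signs of the potential)
By \eqref{eq:local}, $V_j(0,1)<0$ for all $j$.
Hence there is $c>0$ such that $W_t(0,1)\le-c$ for all $t$.
If $z\in\B_t$ and $\psi_j(t)>0$, then $z+\rho_j'\K$ does not meet $\mathcal C_j$, and so
\[
\Prob(z+\sqrt\tau Z\notin\mathcal C_j)-\Gamma_D(\rho_j/\sqrt\tau)
\ge\Prob(\chi_D>\rho_j/\sqrt\tau)-\Prob(\chi_m>\rho_j'/\sqrt\tau).
\]
For every $l\ge1$, we have $\log\Prob(\chi_l>x)\sim-x^2/2$ as $x\to\infty$.
Since $\rho_j<\rho_j'$, the right-hand side is positive for all small $\tau$.
Thus we can fix $\tau_*\in(0,1)$ such that
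\begin{equation}
W_t(z,\tau_*)>0\quad\text{for all }(t,z)\in\B.\label{eq:positive}
\end{equation}

\medskip\noindent(Differential inequality)
The inequality of Lemma~\ref{lem:tube} is linear and holds for every $\mathcal E$, so it holds for $W_t$.
At a given point, let $\mathcal E$ be spanned by orthonormal eigenvectors for the $D$ lowest eigenvalues of the Hessian $\nabla^2W_t$ with respect to $z$.
This gives
\begin{equation}
\partial_\tau W_t\ge\frac12\sum_{i=D+1}^m\lambda_i(\nabla^2W_t)\ge\frac{m-D}2\,\lambda_{D+1}(\nabla^2W_t).\label{eq:pde}
\end{equation}

\medskip\noindent(Descent)
Let $N\in\mathbb N$, $\delta=(1-\tau_*)/N$, and $\tau_i=1-i\delta$.
We define continuous maps $g_0=0,g_1,\ldots,g_N$ as follows.
Given $g_i$, apply Lemma~\ref{lem:direction} with
\[
p(t)=\nabla W_t(g_i(t),\tau_i),\qquad H(t)=\nabla^2W_t(g_i(t),\tau_i),\qquad\eta=\delta,
\]
and put $g_{i+1}=g_i+\sqrt{(m-D)\delta}\,w$.
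Each derivative of each $V_j$ is bounded on $\R^m\times[\tau_*,1]$, because $V_j$ is obtained by convolving a bounded function with a Gaussian density.
By Taylor's formula,
\begin{align*}
W_t(g_{i+1}(t),\tau_{i+1})-W_t(g_i(t),\tau_i)
={}&\sqrt{(m-D)\delta}\,\ip{p,w}\\
&+\delta\Big(\frac{m-D}2\ip{w,Hw}-\partial_\tau W_t(g_i(t),\tau_i)\Big)+O(\delta^{3/2}),
\end{align*}
where the implied constant does not depend on $t$, $i$, or $N$.
The first term is at most $\sqrt{m-D}\,\delta^{3/2}$.
By \eqref{eq:pde}, the second is at most $(m-D)\delta^2/2$.
Summing over $i$, we obtain $W_t(g_N(t),\tau_*)\le-c+O(\sqrt\delta)$ uniformly in $t$.
For large $N$ this is negative, and \eqref{eq:positive} shows that $g_N(t)\notin\B_t$ for all $t$.
\end{proof}

\begin{rem}
Let $\nu$ be the image of $\gamma$ under an $L$-Lipschitz map into $\R^d$.
By pulling back $\B$, we see that Theorem~\ref{thm:finite} holds for $\nu$ under the condition $\nu(\B_t+L\rho\K)<\Gamma_D(\rho)$.
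This covers the uniform measure on a cube and, by \citet{caffarelli00}, strongly log-concave measures.
\end{rem}

\subsection{Optimality and gluing of local solutions}\label{subsec:optimal}
The threshold $\Gamma_D$ is attained on every space of dimension $D$, at all radii at once.

\begin{prop}[Optimality of the threshold]\label{prop:sharp}
Let $\dim\Omega\ge D$ and $m\ge D$.
There exists a closed set $\B\subseteq\Omega\times\R^m$ that meets the graph of every continuous map $\Omega\to\R^m$ and satisfies $\gamma(\B_t+\rho\K)\le\Gamma_D(\rho)$ for all $t$ and all $\rho>0$.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:dim} with $d=D-1$, there are $f\in C(\Omega,\R^D)$ and $\delta>0$ such that every continuous map within distance $\delta$ of $f$ has a zero.
Let $P:\R^m\to\R^D$ be a coordinate projection, let $\sigma(y)=\delta y/(1+\Vert y\Vert)$, and let $\B=\{(t,z)\mid\sigma(Pz)=f(t)\}$.
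For every continuous $g$, the map $f-\sigma(Pg)$ has a zero, so the graph of $g$ meets $\B$.
Since $\sigma$ is injective, $\B_t+\rho\K$ is empty or is the preimage under $P$ of a ball of radius $\rho$.
Among such balls, the centered one has the largest Gaussian measure.
\end{proof}

Since $\Gamma_{D+1}<\Gamma_D$, it follows that the selection property in Theorem~\ref{thm:finite} holds for all $m$ and $\B$ {\em if and only if} $\dim\Omega\le D$.

We now state the gluing result announced in Section~\ref{sec:motivation}.
Here $\U_t$ is the set of successful outcomes at $t$.

\begin{cor}[Gluing with small variance]\label{cor:glue}
Let $\dim\Omega\le D$ and $\rho>0$.
Let $\U\subseteq\Omega\times\R^m$ be open, and assume $\gamma(\U_t)>1-\Gamma_D(\rho)$ for all $t$.
Then there exist a finite continuous partition of unity $\{\psi_j\}$ and points $z^j\in\R^m$ such that $z^j\in\U_t$ whenever $\psi_j(t)>0$, and
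\begin{equation}
\sum_j\psi_j(t)\Vert z^j-\bar z(t)\Vert^2<\rho^2,\qquad\text{where }\bar z(t)=\sum_j\psi_j(t)z^j.\label{eq:variance}
\end{equation}
If $\gamma(\U_t)>1/2$ for all $t$, we can take $\rho^2=2D$.
\end{cor}
\begin{proof}
The set $\B=\{(t,z)\mid\operatorname{dist}(z,\U_t)\ge\rho\}$ is closed because $\U$ is open.
For $\rho'<\rho$, the set $\B_t+\rho'\K$ does not meet $\U_t$.
Its measure is therefore at most $1-\gamma(\U_t)$, which is less than $\Gamma_D(\rho')$ if $\rho'$ is close to $\rho$.
Theorem~\ref{thm:finite} gives a continuous $g$ with $\operatorname{dist}(g(t),\U_t)<\rho$ for all $t$.

For each $s\in\Omega$, choose $z\in\U_s$ with $\Vert z-g(s)\Vert<\rho$.
Both conditions persist near $s$.
Take a partition of unity subordinate to finitely many of these neighborhoods.
The left-hand side of \eqref{eq:variance} is at most $\sum_j\psi_j(t)\Vert z^j-g(t)\Vert^2<\rho^2$.
The last statement follows from Markov's inequality $\Prob(\chi_D^2>2D)\le1/2$.
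\end{proof}

\section{Continuous selection in RKHM}\label{sec:rkhm}
Theorem~\ref{thm:finite} does not depend on $m$, which allows us to pass to Gaussian processes.
We do so in Subsection~\ref{subsec:gp} and treat function-valued objectives in Subsection~\ref{subsec:objective}.
The following is assumed in this section.

\begin{assum}\label{assum:gp}
The space $(\X,d)$ is a compact metric space, and $k:\X\times\X\to\alg$ is a continuous positive definite kernel.
For each $t$, the centered Gaussian process $f_t$ with covariance $k_t$ has continuous paths, and
\[
\omega(\delta):=\sup_{t\in\Omega}\E\sup_{d(x,y)\le\delta}\vert f_t(x)-f_t(y)\vert\to0\quad\text{as }\delta\to0.
\]
\end{assum}

We denote the law of $f_t$ on $C(\X)$ by $\gamma_t$.
By Dudley's entropy bound, the condition on $f_t$ holds if $\X$ is a compact subset of a Euclidean space and the kernels $k_t$ are H\"older continuous with a common exponent and constant.
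No modulus of continuity in $t$ is required.

\subsection{The selection theorem for Gaussian processes}\label{subsec:gp}
\begin{thm}[Gaussian selection theorem in RKHMs]\label{thm:rkhm}
Let $\dim\Omega\le D$ and let $\B\subseteq\Omega\times C(\X)$ be closed.
Assume that for each $t\in\Omega$ there exists $\rho>0$ such that
\[
\gamma_t(\B_t+\rho\K_t)<\Gamma_D(\rho).
\]
Then there exists $u\in\modu_{k,0}$ such that $u_t\notin\B_t$ for all $t\in\Omega$.
\end{thm}
\begin{proof}
The set $\{(t,h)\mid h\in\K_t\}$ is compact in $\Omega\times C(\X)$.
Indeed, \eqref{eq:ball} is a closed condition, and it implies uniform boundedness and equicontinuity.
Hence, for each $\rho>0$, the set
\[
\mathcal S_\rho=\{(t,f)\mid f\in\B_t+\rho\K_t\}
\]
is closed.
Suppose that no $u$ as in the statement exists.

For $N\in\mathbb N$, take a finite $1/N$-net $x_1,\ldots,x_m$ of $\X$, and let $\mathbf G(t)=[k_t(x_i,x_j)]_{i,j}$.
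For $z\in\R^m$, define
\[
T_{N,t}z=\sum_{i=1}^mk_t(\cdot,x_i)\big((\mathbf G(t)+I/N)^{-1/2}z\big)_i.
\]
The map $(t,z)\mapsto T_{N,t}z\in C(\X)$ is continuous, and $\Vert T_{N,t}z\Vert_{\hil_t}\le\Vert z\Vert$.
If $g\in C(\Omega,\R^m)$, then $u_t=T_{N,t}g(t)$ defines an element of $\modu_{k,0}$.
Therefore the closed set $\{(t,z)\mid T_{N,t}z\in\B_t\}$ meets the graph of every continuous $g$.
By Theorem~\ref{thm:finite} and the inclusion $T_{N,t}\K\subseteq\K_t$, there exists $t_N\in\Omega$ such that
\begin{equation}
\Prob\big((t_N,T_{N,t_N}Z)\in\mathcal S_\rho\big)\ge\Gamma_D(\rho)\quad\text{for all }\rho>0.\label{eq:level}
\end{equation}

The process $T_{N,t}Z$ has the law of the posterior mean $\hat f=\E[f_t\mid y_1,\ldots,y_m]$, where $y_i$ is $f_t(x_i)$ plus independent centered Gaussian noise of variance $1/N$.
By Jensen's inequality, the expected modulus of continuity of $\hat f$ is at most $\omega$, and $\E\hat f(x)^2\le k_t(x,x)$.
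Thus the laws of all the $T_{N,t}Z$ form a tight family on $C(\X)$.
Moreover, if $d(x,x_i)\le1/N$, then
\[
\E\vert f_t(x)-\hat f(x)\vert^2\le\E\vert f_t(x)-y_i\vert^2=k_t(x,x)-2k_t(x,x_i)+k_t(x_i,x_i)+1/N.
\]
This tends to $0$ uniformly in $t$ and $x$.

Pass to a subsequence along which $t_N\to t$.
The covariances of $T_{N,t_N}Z$ converge to $k_t$, so by tightness $(t_N,T_{N,t_N}Z)$ converges in law to $(t,f_t)$.
Since $\mathcal S_\rho$ is closed, \eqref{eq:level} and the portmanteau theorem give $\gamma_t(\B_t+\rho\K_t)\ge\Gamma_D(\rho)$ for all $\rho>0$.
This contradicts the assumption at $t$.
\end{proof}

By Example~\ref{ex:free} and Proposition~\ref{prop:sharp}, the threshold in Theorem~\ref{thm:rkhm} cannot be improved.

\subsection{Function-valued objectives}\label{subsec:objective}
Learning problems in an RKHM ask to make a function of $t$ small in the pointwise order.
The next result compares what an element of the RKHM can achieve with what the Gaussian process achieves on average at each $t$.

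\begin{cor}[Cost of continuity]\label{cor:mean}
Let $\dim\Omega\le D$ and $L>0$.
Let $F:\Omega\times C(\X)\to\R$ be upper semicontinuous, with $F(t,f_t)$ integrable and
\[
\vert F(t,f+h)-F(t,f)\vert\le L\Vert h\Vert_{\hil_t}\qquad(t\in\Omega,\ f\in C(\X),\ h\in\hil_t).
\]
If $c\in\alg$ satisfies $c(t)>\E F(t,f_t)+L\,\E\chi_D$ for all $t$, then there exists $u\in\modu_{k,0}$ such that $F(t,u_t)<c(t)$ for all $t$.
\end{cor}
\begin{proof}
Otherwise, apply Theorem~\ref{thm:rkhm} to $\B=\{(t,f)\mid F(t,f)\ge c(t)\}$.
We obtain $t$ such that $\Prob(c(t)-F(t,f_t)\le L\rho)\ge\Gamma_D(\rho)$ for all $\rho>0$.
Thus $c(t)-F(t,f_t)$ is stochastically dominated by $L\chi_D$.
Taking expectations gives a contradiction.
\end{proof}

We have $\E\chi_D<\sqrt D$.
The constant $\E\chi_D$ is optimal whenever $\dim\Omega=D$.
To see this, take $\B$ from Proposition~\ref{prop:sharp} and $F(t,z)=-\min\{\operatorname{dist}(z,\B_t),R\}$ with $R$ large.
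Then $\E F(t,Z)\le-\E\min\{\chi_D,R\}$, while $F$ vanishes somewhere on every continuous graph.

\begin{exam}[Features for the whole data space]
Let $d_t(x,y)=\vert\phi(x)-\phi(y)\vert_{\modu_k}(t)$, let $b>0$ be an upper bound for these distances, and let $w=\sup_t\E\sup_{x,y}\vert f_t(x)-f_t(y)\vert$.
For $f\in C(\X,\R^r)$, put
\[
F(t,f)=\sup_{x,y\in\X}\big\vert r^{-1/2}\Vert f(x)-f(y)\Vert-d_t(x,y)\big\vert.
\]
For $r$ independent copies of $f_t$, the expectation of $F$ is at most $Cw/\sqrt r$ by the matrix deviation inequality~\citep[Theorem 9.1.1]{vershynin18}.
Apply Corollary~\ref{cor:mean} to the kernel $k(x,y)\delta_{l,l'}$ on $\X\times\{1,\ldots,r\}$, with $L=b/\sqrt r$.
We obtain $r$ elements of $\modu_k$ that reproduce all the distances $d_t(x,y)$, for all $t$, with error at most $(Cw+b\sqrt D)/\sqrt r$.
\end{exam}

\section{Applications}\label{sec:application}
We use Corollary~\ref{cor:glue} for dimension reduction in Subsection~\ref{subsec:jl} and for KMEs in Subsection~\ref{subsec:kme}.
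Assumption~\ref{assum:gp} is not needed here.

\subsection{Dimension reduction in RKHMs}\label{subsec:jl}
Let $x_1,\ldots,x_n\in\X$, where $n\ge2$.
We call the samples {\em separated} if $\vert\phi(x_i)-\phi(x_j)\vert_{\modu_k}$ is strictly positive on $\Omega$ for $i\neq j$.
As in principal component analysis in RKHMs, we describe each sample by its $\alg$-valued weights along axes $p_1,\ldots,p_r\in\modu_k$.
The axes need not be orthonormal.
We say that they have {\em distortion $\epsilon$} if, for all $i,j$ and everywhere on $\Omega$,
\begin{equation}
(1-\epsilon)\vert\phi(x_i)-\phi(x_j)\vert_{\modu_k}^2
\le\sum_{l=1}^r\ip{p_l,\phi(x_i)-\phi(x_j)}_{\modu_k}^2
\le(1+\epsilon)\vert\phi(x_i)-\phi(x_j)\vert_{\modu_k}^2.\label{eq:jl}
\end{equation}

\begin{thm}[Johnson--Lindenstrauss lemma in RKHMs]\label{thm:jl}
Let $\dim\Omega\le D$ and $0<\epsilon<1$.
Any $n$ separated samples admit $r$ axes with distortion $\epsilon$, where
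\[
r\le D+C\big(\epsilon^{-2}\log n+\sqrt{D/\epsilon}\,\big).
\]
In particular, $r=O(\epsilon^{-2}\log n+D)$.
\end{thm}

The proof first produces a continuous matrix of low rank.
The following general position lemma turns it into a matrix with few rows.

\begin{lem}[Removing rows]\label{lem:rows}
Let $\dim\Omega\le D$, $q\ge1$, and $\eta>0$.
Let $Y:\Omega\to\R^{N\times n}$ be continuous with rank at most $q$ everywhere.
Then there is a continuous matrix $Y'$ with at most $q+D$ rows such that $\Vert Y'^TY'-Y^TY\Vert\le\eta$ on $\Omega$.
\end{lem}
\begin{proof}
It suffices to remove one row when $N>q+D$, with an arbitrarily small error and without increasing the rank.
In this case $\lambda_{D+1}(YY^T)=0$.
By Lemma~\ref{lem:direction}, there is a continuous unit vector $w$ with $\Vert Y^Tw\Vert$ uniformly as small as we wish.
Since $N-1\ge D+1$, Proposition~\ref{prop:dim} allows us to perturb and renormalize $w$ so that its first $D+1$ coordinates never vanish together.
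Then $w\ne e_N$ everywhere, and the reflection $O$ that exchanges $w$ and $e_N$ is continuous in $t$.
Delete the last row of $OY$ to obtain $Y'$.
Its rank is at most $q$, and $Y'^TY'=Y^TY-Y^Tww^TY$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
It suffices to obtain distortion $4\epsilon$.
Let $\mathbf G=[k(x_i,x_j)]_{i,j}$.
For each pair $a=(i,j)$ with $i<j$, let $v_a(t)$ be the normalization of $\mathbf G(t)^{1/2}(e_i-e_j)$.
These unit vectors are continuous because the samples are separated.
Let $s=\lceil16\epsilon^{-2}\log(2n)+\sqrt{D/\epsilon}\,\rceil$ and
\[
\U=\big\{(t,z)\in\Omega\times\R^{s\times n}\ \big|\ \big\vert s^{-1}\Vert zv_a(t)\Vert^2-1\big\vert<\epsilon\text{ for all }a\big\}.
\]
This set is open.
The standard bound $\Prob(\vert\chi_s^2/s-1\vert\ge\epsilon)\le2e^{-s\epsilon^2/8}$ gives $\gamma(\U_t)\ge3/4$.

Take $\psi_j$, $z^j$, and $\bar z$ from Corollary~\ref{cor:glue}, where $\R^{s\times n}$ has the Frobenius norm.
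The matrix $S=s^{-1}\sum_j\psi_j(z^j)^Tz^j$ satisfies $\vert\ip{v_a,Sv_a}-1\vert<\epsilon$.
It decomposes as
\[
S=s^{-1}\bar z^T\bar z+R,\qquad R=s^{-1}\sum_j\psi_j(z^j-\bar z)^T(z^j-\bar z).
\]
Here $R$ is positive semi-definite, and $\operatorname{tr}R<2D/s$ by \eqref{eq:variance}.
Hence $S'=s^{-1}\bar z^T\bar z+(R-\epsilon I)_+$ is continuous and positive semi-definite, satisfies $\Vert S'-S\Vert\le\epsilon$, and has rank at most
\[
q=s+\lfloor2D/(s\epsilon)\rfloor\le s+2\sqrt{D/\epsilon}.
\]
Lemma~\ref{lem:rows}, applied to $(S')^{1/2}$, gives a continuous matrix $Y$ with $r\le q+D$ rows such that $\big\vert\Vert Yv_a\Vert^2-1\big\vert<3\epsilon$ for all $a$.

Finally, for $\eta>0$, put $p_l=\sum_i\phi(x_i)\big(Y(\mathbf G+\eta I)^{-1/2}\big)_{l,i}$.
The vector of weights of $\phi(x_i)-\phi(x_j)$ is $Y(\mathbf G+\eta I)^{-1/2}\mathbf G(e_i-e_j)$.
As $\eta\to0$, it converges uniformly to $Y\mathbf G^{1/2}(e_i-e_j)$.
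The distances between the samples are bounded below on $\Omega$, so the distortion is at most $4\epsilon$ for small $\eta$.
\end{proof}

The term $D$ in Theorem~\ref{thm:jl} is necessary, including its coefficient.

\begin{prop}[Lower bound]\label{prop:lower}
Let $\Omega$ be the real projective space of dimension $D$, let $n\ge D+2$, and let $\epsilon\le1/10$.
There exist a kernel and $n$ separated samples for which distortion $\epsilon$ requires $r\ge D+1$.
\end{prop}
\begin{proof}
It suffices to treat $n=D+2$, since further samples can be taken orthonormal and orthogonal to these.
We represent points of $\Omega$ by unit vectors $\pm s\in\R^{D+1}$.
Let $\phi(x_{D+2})=0$, and let $k(x_i,x_j)(s)=s_is_j+\delta_{i,j}/(D+1)$ for $i,j\le D+1$.
Given axes with distortion $\epsilon$, let $y_i(s)\in\R^r$ be the vector of weights of $\phi(x_i)$.
It is continuous and even in $s$.

Put $b=\max_i\vert s_i\vert$.
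Then $b^2\ge1/(D+1)$, so $k(x_i,x_i)\le2b^2$.
By \eqref{eq:jl} and polarization,
\[
\vert\ip{y_i,y_j}-k(x_i,x_j)\vert\le6\epsilon b^2\le0.6\,b^2.
\]
Let $\alpha_i(s)=\operatorname{sgn}(s_i)\max\{\vert s_i\vert-0.9\,b,0\}$.
These functions are continuous and odd, and they have no common zero.
If $\alpha_i\alpha_j\ne0$, then $\operatorname{sgn}(\alpha_i\alpha_j)k(x_i,x_j)\ge0.81\,b^2$, and hence $\alpha_i\alpha_j\ip{y_i,y_j}>0$.
Thus $\sum_i\alpha_iy_i$ is a continuous, odd, nowhere vanishing map from the $D$-sphere to $\R^r$.
The Borsuk--Ulam theorem gives $r\ge D+1$.
\end{proof}

For $n^{-0.49}\le\epsilon\le1/10$, constant kernels already require order $\epsilon^{-2}\log n$ axes~\citep{larsen17,alon17}; see \citet{jain26} for smaller $\epsilon$.
In this range, and for $D\le n-2$, the worst-case number of axes over spaces of dimension at most $D$ is therefore of exact order $\epsilon^{-2}\log n+D$.

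\subsection{Approximation of kernel mean embeddings}\label{subsec:kme}
A family of distributions $\{\mu_t\}_{t\in\Omega}$ is the basic example of a function-valued measure in \citet{hashimoto21}.
Its KME at $t$ is $\Phi_t(\mu_t)=\int k_t(\cdot,x)d\mu_t(x)\in\hil_t$.
We approximate it by equally weighted points that move continuously with $t$.

Let $\X$ be a metric space and let $k:\X\times\X\to\alg$ be a continuous positive definite kernel with $k_t(x,x)\le1$.
Let $\mu_t$ be the law of $G(t,Z)$ for a continuous generator $G:\Omega\times\R^d\to\X$.
We assume that, for each $t$, the map $\Psi_t:z\mapsto k_t(\cdot,G(t,z))\in\hil_t$ is differentiable with a $\beta$-Lipschitz derivative.

\begin{prop}[Continuous quadrature]\label{prop:kme}
Let $\dim\Omega\le D$.
For every $N\in\mathbb N$, there exist continuous maps $x_1,\ldots,x_N:\Omega\to\X$ such that, for all $t\in\Omega$,
\[
\bigg\Vert\Phi_t(\mu_t)-\frac1N\sum_{i=1}^Nk_t(\cdot,x_i(t))\bigg\Vert_{\hil_t}\le\frac2{\sqrt N}+\frac{\beta D}N.
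\]
\end{prop}
\begin{proof}
For $z=(z_1,\ldots,z_N)\in\R^{dN}$, let $e_t(z)=N^{-1}\sum_i\Psi_t(z_i)-\Phi_t(\mu_t)$.
The quantity $\Vert e_t(z)\Vert_{\hil_t}^2$ is a linear combination of values and expectations of $k_t(G(t,\cdot),G(t,\cdot))$.
It is continuous in $(t,z)$ by dominated convergence, and its Gaussian mean is at most $1/N$.
Thus $\U=\{(t,z)\mid\Vert e_t(z)\Vert_{\hil_t}<2/\sqrt N\}$ is open, and $\gamma(\U_t)\ge3/4$.

Apply Corollary~\ref{cor:glue} and put $x_i(t)=G(t,\bar z_i(t))$.
We expand $\Psi_t(z_i^j)$ around $\bar z_i(t)$.
The first order terms cancel after averaging over $j$, so
\[
\bigg\Vert e_t(\bar z(t))-\sum_j\psi_j(t)e_t(z^j)\bigg\Vert_{\hil_t}\le\frac\beta{2N}\sum_j\psi_j(t)\Vert z^j-\bar z(t)\Vert^2\le\frac{\beta D}N.
\]
The vector $\sum_j\psi_j(t)e_t(z^j)$ has norm less than $2/\sqrt N$, which proves the claim.
\end{proof}

The leading term depends neither on $D$ nor on the dimension $d$ of the generator.

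\section{Connection with existing results}\label{sec:existing}
We relate Theorem~\ref{thm:finite} to waist inequalities in Subsection~\ref{subsec:waist}, and its proof to earlier arguments in Subsection~\ref{subsec:method}.

\subsection{Connection with Gromov's waist theorem}\label{subsec:waist}
\citet{gromov03} proved that every continuous map $\R^m\to\R^D$ has a fiber whose $\rho$-neighborhood has Gaussian measure at least $\Gamma_D(\rho)$ for all $\rho>0$.
The case $D=1$ implies the sharp concentration inequality for Lipschitz functions.
\citet{karasev13} extended the spherical version of the theorem to maps into manifolds.
Theorem~\ref{thm:finite} shows that, in Gaussian space, the target need not be a manifold.

\begin{thm}[Waist inequality for polyhedral targets]\label{thm:waist}
Let $\Y$ be a compact polyhedron of dimension at most $D$, and let $f:\R^m\to\Y$ be continuous.
Then there exists $y\in\Y$ such that
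\[
\gamma\big(f^{-1}(y)+\rho\K\big)\ge\Gamma_D(\rho)\quad\text{for all }\rho>0.
\]
\end{thm}
\begin{proof}
Otherwise, Theorem~\ref{thm:finite} applies to $\Omega=\Y$ and $\B=\{(y,z)\mid f(z)=y\}$.
It gives a continuous map $g:\Y\to\R^m$ such that $f\circ g$ has no fixed point.
However, $f\circ g$ factors through $\R^m$, so it is homotopic to a constant map and has Lefschetz number $1$.
This contradicts the Lefschetz fixed point theorem.
\end{proof}

Gromov's theorem is recovered by identifying $\R^D$ with the interior of a cube, in which case Brouwer's theorem suffices.
We are not aware of an earlier proof of the sharp inequality for general polyhedra.
Theorem~\ref{thm:finite} is more general still, since the sets $\B_t$ may overlap and need not cover $\R^m$.

Singular targets arise naturally as nerves of covers.
If finitely many open sets cover $\R^m$ and no point lies in more than $D+1$ of them, a partition of unity maps $\R^m$ to a polyhedron of dimension at most $D$.
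Each fiber lies in one of the sets.
Hence one of the sets, say $\U$, satisfies $\gamma(\U+\rho\K)\ge\Gamma_D(\rho)$ for all $\rho>0$.

\subsection{Connection with heat flow and min-max methods}\label{subsec:method}
Proving Gaussian isoperimetry along a semigroup goes back to \citet{bakry96}.
The factor $\tau^{D/2}$ in \eqref{eq:potential} is the codimension $D$ normalization in the monotonicity formula of \citet{huisken90}.
Partial sums of Hessian eigenvalues, as in \eqref{eq:pde}, appear in the treatment of mean curvature flow in higher codimension by \citet{ambrosio96}.
Following such an equation by steps of length about $\sqrt\delta$ in time $\delta$ is the idea of the deterministic games of \citet{kohn06}.
Lemma~\ref{lem:direction} is a form of the principle that a min-max over $D$ parameters is obstructed only by critical points of index at most $D$~\citep{lazer88}.
What makes the combination sharp is Lemma~\ref{lem:tube}: the loss from discarding $D$ directions is largest for a tube around a subspace of codimension $D$.

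\section{Conclusions and future works}\label{sec:concl}
We determined the exact Gaussian threshold below which a closed family of sets can be avoided by an element of an RKHM over $C(\Omega)$.
It depends on $\Omega$ only through the covering dimension, and it characterizes that dimension.
As consequences, we obtained the optimal order of the number of axes for dimension reduction with continuous weights, a continuous quadrature for KMEs, and the sharp Gaussian waist inequality for polyhedral targets.

Our results assert existence.
They do not bound the modulus of continuity of the selection or the cost of computing it, and such bounds for smooth families would be useful in practice.
We also treated only commutative algebras.
Since the dimension enters the proof only as the real rank of $C(\Omega)$, it is natural to ask for a version over noncommutative $C^*$-algebras of finite real rank.

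\end{document}
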